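# Tight Level Budgets for k-Discretization Learning with Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

A vector can be projected exactly onto the set of vectors with at most $k$ distinct entries, and Wang and Wang propose this projection as a building block for learning. This paper asks how far its optimality carries over. For a smooth, strongly convex loss on $\mathbb R^n$ with condition number $\kappa$, we determine how many levels $K$ are needed to match the best solution with $k\ge2$ levels. Let $L=\log_2(2n/k)$. We prove that $K=O(k\min\{\kappa,\sqrt{\kappa L}\})$ suffices, with linear convergence. If $n\ge k\kappa$ and $K$ is smaller by a large enough constant factor, every randomized first-order method needs exponentially many queries in $k/\kappa$. Projected gradient descent with the exact projection is far from this optimum: for $n\ge k\kappa^2$, its threshold is $\Theta(k\min\{\kappa^3,\kappa L^{2/3}\})$. When the $k$ target values are known in advance, $O(k\sqrt\kappa)$ levels suffice, so learning these values has a provable cost.

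## 1. Motivation and Background

This paper studies *k-discretization learning*: minimizing a loss over vectors that have at most $k$ distinct entries, where the values of the entries are also free. The constraint appears as feature clustering in regression [4] and as codebook learning in model compression [5]. When the loss is the squared distance to a given vector, the problem is 1-D k-means, and dynamic programming (DP) solves it exactly [2, 3]. Wang and Wang [1] advocate this solver as a general regularizer, to be called as a subproblem inside larger models. Their guarantees concern the subproblem only.

The most direct way to use the solver is projected gradient descent (PGD). The closest earlier analysis is due to Roulet et al. [4]. They prove that PGD recovers a k-discrete regression vector up to the noise level, under a contraction condition that requires a restricted condition number below 3. For larger condition numbers, a natural remedy is to allow $K>k$ levels and compete with the best $k$-level solution. We know of no earlier tight bound on the required $K$.

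The analogous question for sparsity is well studied. Iterative hard thresholding matches the best $k$-sparse solution with $O(\kappa^2k)$ nonzeros [6], and Liu and Barber [7] show that it needs that many. Better methods use $O(\kappa k)$ nonzeros [7, 8]. Lin et al. [9] rule out any smaller power of the restricted condition number in polynomial time, under a version of the Small-Set Expansion Hypothesis. These results do not transfer to k-discretization, because a k-discrete vector can be dense, and the sum of two such vectors can have $k^2$ levels.

We show that the answers are indeed different (Table 1). Our main lower bound applies to all first-order methods and needs no complexity assumption. It is matched by an algorithm that averages DP solutions and discretizes once at the end. We then determine the threshold of PGD, whose dimension-free exponent is 3, against 2 for sparsity. Both lower bounds come from one multi-scale construction. Finally, we treat the case where the *palette*, the set of $k$ target values, is known.

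**Table 1:** The overhead $K/k$, tight up to absolute constants for $k\ge2$. Here $L=\log_2(2n/k)$. The upper bounds need none of the listed conditions.

| Method | Overhead | Conditions for the lower bound |
|---|---|---|
| Best first-order method (Theorems 1, 2) | $\min\{\kappa,\sqrt{\kappa L}\}$ | $n\ge k\kappa$, and $o(e^{k/(6\kappa)})$ queries |
| PGD with exact projection (Theorems 3, 4) | $\min\{\kappa^3,\kappa L^{2/3}\}$ | $n\ge k\kappa^2$ |
| Best first-order method, known palette (Theorem 5) | $\sqrt\kappa$ | $n\ge k\kappa$, and $o(e^{n/(2\kappa)})$ queries |

## 2. Learning with k Levels: Lower Bound and Algorithm

### 2.1. Problem setting

Throughout, $2\le k\le n$ and $L=\log_2(2n/k)\ge1$. Following [1], let $\|z\|_{d0}$ be the number of distinct entries of $z$. We call these entries its *levels*, and call the set of coordinates sharing a level a *cell*. Write
$$Q_k=\{z\in\mathbb R^n:\|z\|_{d0}\le k\},\qquad D_k(x)=\min_{z\in Q_k}\|z-x\|^2,$$
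and let $P_k(x)$ be any minimizer. Every minimizer $z$ has three properties.

- **(P1)** Each level is the mean of $x$ over its cell.
- **(P2)** Each $x_i$ is at least as close to $z_i$ as to any other level.
- **(P3)** If $x_i\le x_j$, then $z_i\le z_j$. In particular, equal entries stay equal.

The first two are immediate. If (P3) fails for $i,j$, then (P2) forces $x_i=x_j=(z_i+z_j)/2$. Changing $z_i$ to $z_j$ then gives another minimizer, which violates (P1).

Let $\mathcal F_\kappa$ be the class of differentiable $f:\mathbb R^n\to\mathbb R$ satisfying
$$\tfrac12\|w-z\|^2\le f(w)-f(z)-\langle\nabla f(z),w-z\rangle\le\tfrac\kappa2\|w-z\|^2\quad\text{for all }w,z.\tag{1}$$
Put $f_k^*=\min_{Q_k}f$. The goal is to find $z\in Q_K$ with $f(z)\le f_k^*+\epsilon$. A *first-order method* adaptively queries $(f(w),\nabla f(w))$ at arbitrary points $w$. It may use randomness and unlimited computation.

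### 2.2. Separated vectors and ladders

Call a vector *separated* if each level of multiplicity $p$ is at distance at least $p^{-1/2}$ from every other level. Such a vector is expensive to approximate with fewer levels. The next lemma is proved by counting in Appendix A.

**Lemma 1.** *Let $x$ be separated, with $N$ levels.*

*(i) If $1\le K\le N/2$, then $D_K(x)\ge N/8$.*

*(ii) If $x\in\mathbb R^n$ and $N\ge2k$, then $D_k(x)\ge N^3/(3200k^2L^2)$.*

For integers $\ell,M\ge1$, the *$(\ell,M)$-ladder* is the vector consisting of
$$4^s\text{ copies of }(M+i)2^{-s},\qquad s=0,\dots,\ell-1,\quad i=1,\dots,M.$$
We call each of these $\ell M$ cells a *rung*, and call $s$ its *scale*. A rung of scale $s$ is at distance at least $2^{-s}$ from all others, so the ladder is separated. Its entries lie in $(0,2M]$, and its squared norm is at most $4\ell M^3$. Its length is less than $M4^\ell/3$, so
$$\ell\le\lceil L/4\rceil\quad\Longrightarrow\quad\text{length}\le 2M\sqrt{n/k}.\tag{2}$$

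### 2.3. A lower bound for all first-order methods

We hide a good k-discrete point in a random direction, in the spirit of classical oracle lower bounds [10]. The direction comes from an unbiased random rounding.

**Lemma 2.** *Let $\kappa>1$, $x\in\mathbb R^n$ and $y=x+\xi_1+\dots+\xi_B$. Assume that the $\xi_b$ are independent, have mean zero, are supported on fixed disjoint sets of coordinates, and satisfy $\|\xi_b\|^2\le V/B$ with $V>0$. Assume also that $\kappa D_K(x)\ge8V$. Then each realization of $y$ defines a function $f_y\in\mathcal F_\kappa$ with $f_y(x)=\min f_y=0$ and $f_y(y)\le V$, such that any first-order method making at most $T$ queries to $f_y$ and returning $z\in Q_K$ satisfies*
$$\mathbb P\big(f_y(z)<2V\big)\le(T+1)e^{-B/(2\kappa)}.$$

*Proof.* Let $v=(y-x)/\sqrt V$ and $\nu=\kappa-1$. Define
$$h(u)=\frac{\|u\|^2}{2\nu}+\frac12\max\Big\{\frac{\|u\|^2}{\nu},\ \langle v,u\rangle_+^2\Big\},\qquad f_y(x+w)=\frac{\|w\|^2}2+h^*(w),$$
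where $h^*$ is the convex conjugate. Since $h$ is $1/\nu$-strongly convex, $h^*$ is convex with a $\nu$-Lipschitz gradient [11, Proposition 12.60]. Hence $f_y\in\mathcal F_\kappa$.

From $h\ge h(0)=0$ we get $h^*\ge h^*(0)=0$, so $f_y(x)=\min f_y=0$. From $h(u)\ge\frac12\langle v,u\rangle_+^2$ we get
$$h^*(y-x)\le\sup_s\big(\sqrt V s-s_+^2/2\big)=V/2.$$
As $\|y-x\|^2\le V$, it follows that $f_y(y)\le V$.

On the open cone $\mathcal C=\{w:\langle v,w\rangle<\|w\|/\sqrt\nu\}$ we have $h(u)=\|u\|^2/\nu$. For $w\in\mathcal C$ this gives $\nabla h(\nu w/2)=w$, and so $h^*(w)=\nu\|w\|^2/4$. Therefore, on $x+(\mathcal C\cup\{0\})$, the value and gradient of $f_y$ agree with those of
$$f_0(z)=\frac{\kappa+1}4\|z-x\|^2.$$

Fix $w\ne0$, and let $w_b$ be its restriction to the $b$-th set of coordinates. Then $\langle v,w\rangle$ is a sum of independent centered terms bounded in absolute value by $\|w_b\|/\sqrt B$. Hoeffding's inequality gives
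$$\mathbb P(w\notin\mathcal C)\le e^{-B/(2\nu)}\le e^{-B/(2\kappa)}.$$

Now fix the random bits of the method and run it on $f_0$. Its queries and its output do not depend on $y$. Except with probability $(T+1)e^{-B/(2\kappa)}$, they all lie in $x+(\mathcal C\cup\{0\})$. In that event the run on $f_y$ is identical, and $f_y(z)=f_0(z)\ge\kappa D_K(x)/4\ge2V$. □

It remains to find a vector that is far from $Q_K$ but has an unbiased $k$-level rounding of small variance. Ladders provide one.

**Theorem 1.** *Let $n\ge k\kappa$ and*
$$k\le K\le10^{-4}\,k\min\{\kappa,\sqrt{\kappa L}\}.$$
*There is a distribution on finitely many $f\in\mathcal F_\kappa$, each with $\min f=0$, $f(0)\le n^2$ and $f_k^*\le1$, such that any first-order method making at most $T$ queries and returning $z\in Q_K$ satisfies*
$$\mathbb P\big(f(z)<2\big)\le(T+1)e^{-k/(6\kappa)}.$$

*Proof.* The hypothesis implies $\kappa\ge10^4$. Set
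$$B=\lfloor k/2\rfloor,\qquad\ell=\min\{\lfloor\kappa/512\rfloor,\lceil L/4\rceil\},\qquad M=\big\lfloor\sqrt{\kappa/(512\ell)}\big\rfloor\ge1.$$
Concatenate $B$ copies of the $(\ell,M)$-ladder, adding $3Mb$ to the entries of copy $b=0,\dots,B-1$. The result is separated and has $N=B\ell M$ levels. By (2) and $M\le\sqrt\kappa\le\sqrt{n/k}$, its length is at most $n$. Pad it with zeros to obtain $x\in\mathbb R^n$.

Since $B\ge k/3$ and $\ell\ge\min\{\kappa,L\}/1024$, we have $N\ge k\sqrt{\kappa\ell}/136\ge2K$. Padding cannot decrease $D_K$, so Lemma 1(i) gives $D_K(x)\ge N/8$.

We round an unshifted ladder to two levels as follows. Draw $s\in\{0,\dots,\ell-1\}$ and $j\in\{1,\dots,2M\}$ uniformly and independently. Assign the value $2M\ell\,2^{-s}$ to the rungs $(s,i)$ with $M+i\ge j$, and zero to all other rungs. The mean on rung $(s,i)$ is
$$\frac1\ell\cdot\frac{M+i}{2M}\cdot2M\ell\,2^{-s}=(M+i)2^{-s},$$
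so the rounding is unbiased. Its squared norm is at most $4\ell^2M^3$. The rounding and the ladder are both nonnegative, so their squared distance is at most $4\ell^2M^3+4\ell M^3\le8\ell^2M^3$.

Round the $B$ copies independently, restore the shifts, and leave the padding at zero. The padding shares the lower level of copy $0$, so the result $y$ has at most $2B\le k$ levels. Take $V=8B\ell^2M^3=8N\ell M^2$. Since $\kappa\ge512\ell M^2$, we have $\kappa D_K(x)\ge8V$, and Lemma 2 applies.

Finally, put $f(z)=f_y(\sqrt Vz)/V$. This rescaling preserves $\mathcal F_\kappa$, $Q_k$ and $Q_K$. Since $\|x\|_\infty\le3MB$, we have $f(0)\le\kappa\|x\|^2/(2V)\le\kappa nB\le n^2$. □

All these functions have the same unconstrained minimizer, so the bound holds even if that minimizer is revealed to the method.

### 2.4. Averaging-then-Discretizing

Algorithm 1 attains the budget in Theorem 1 up to a constant. It takes long gradient steps, projects them onto only $k$ levels, and averages the results. The full budget $K$ is used once, at the end.

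The loop is of Frank–Wolfe type. Roulet et al. [4] already use the DP inside such a method to solve a convex relaxation, and Allen-Zhu et al. [12] average low-rank projections in a similar way. The new ingredient is a bound on the cost of returning to a discrete vector.

**Algorithm 1** Averaging-then-Discretizing

```
Input: loss f, condition number κ, levels k and K, iterations T.
Output: z with at most K levels.
1: Step 1: Averaging
2: x_0 ← 0
3: for t = 0 to T − 1 do
4:     y_t ← P_k(x_t − ∇f(x_t))
5:     x_{t+1} ← x_t + (y_t − x_t)/(2κ)
6: end for
7: Step 2: Discretizing
8: return z ← P_K(x_T − ∇f(x_T)/κ)
```

#### 2.4.1. Variance of unbiased rounding

Define
$$V_k(x)=\inf\big\{\mathbb E\|y-x\|^2:\ y\in Q_k,\ \mathbb Ey=x\big\},$$
where $y$ ranges over random vectors with finitely many realizations. This is the k-discrete counterpart of the relaxation behind the k-support norm [13]. In contrast to variance-optimal stochastic quantization [14], the levels themselves may be random.

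**Lemma 3.** *For every $x$, the infimum $V_k(x)$ is attained by a random vector whose realizations are all nondecreasing along one common ordering of the coordinates.*

*Proof.* Let
$$g(u)=\max_{y\in Q_k}\big(2\langle u,y\rangle-\|y\|^2\big)=\max_\pi\|\Pi_\pi u\|^2.$$
Here $\pi$ ranges over partitions of the coordinates into at most $k$ parts, and $\Pi_\pi$ averages over each part. Since $k\ge2$, vectors with one nonzero entry lie in $Q_k$, so $g(u)\ge\|u\|_\infty^2$. Thus $2\langle u,x\rangle-g(u)$ has a maximizer $u$, and $2x\in\partial g(u)$.

As $g$ is a finite maximum of convex quadratics, $x$ is a convex combination of vectors $\Pi_\pi u$ with $\pi$ attaining the maximum. These vectors are nearest points of $Q_k$ to $u$. Let $y$ be the corresponding random vector. Any other $y'\in Q_k$ with mean $x$ satisfies
$$2\langle u,x\rangle-\mathbb E\|y'\|^2\le g(u)=2\langle u,x\rangle-\mathbb E\|y\|^2,$$
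so $y$ has minimum variance. By (P3), sorting $u$ sorts every realization of $y$. □

**Lemma 4.** *For all $x\in\mathbb R^n$ and $K\ge k$,*
$$V_K(x)\le\min\Big\{\frac{2k}K,\ \frac{24k^2L}{K^2}\Big\}V_k(x).$$

*Proof.* Let $V=V_k(x)$, which we may assume is positive. Take $y$ and the ordering from Lemma 3. Then $x$ is nondecreasing as well.

For the first bound we use Maurey's averaging argument, as in sparse optimization [15]. The average of $m=\lfloor K/k\rfloor$ independent copies of $y$ has variance $V/m\le2kV/K$. Because the copies share an ordering, the average has at most $m(k-1)$ jumps and lies in $Q_K$.

If $K<12kL$, the first bound implies the second. Assume therefore that $K\ge12kL$. We build a grid in three steps.

*Step 1: segments.* Choose a realization $y^0$ with $\|y^0-x\|^2\le V$, so that $\mathbb E\|y-y^0\|^2\le2V$. Split the coordinates into at most $2k$ intervals $I$, on each of which $y^0$ is constant and $x-y^0$ is either nonnegative or negative.

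On $I$, list the numbers $|x_i-y_i^0|$ as $w_1\ge\dots\ge w_{|I|}$, and put $w_j=0$ for $j>|I|$. For each integer $0\le s\le\log_2|I|$, the at most $2^s$ numbers of rank $2^s\le j<2^{s+1}$ lie in the segment $[w_{2^{s+1}},w_{2^s}]$. Give this segment the weight
$$\Lambda_{I,s}=2^{s/2}(w_{2^s}-w_{2^{s+1}}).$$
Since $\log_2a\le a$ for $a>0$, the total number $J$ of segments satisfies
$$J\le\sum_I(1+\log_2|I|)\le\sum_I\big(L+k|I|/n\big)\le3kL.$$

*Step 2: total weight.* For each $I$,
$$\sum_s\Lambda_{I,s}\le\sum_j\sqrt j\,(w_j-w_{j+1})=\sum_j\big(\sqrt j-\sqrt{j-1}\big)w_j.$$
Define $\omega\in\mathbb R^n$ by placing $\pm(\sqrt j-\sqrt{j-1})$ at the coordinate of rank $j$ in $I$, with the sign that $x-y^0$ has on $I$. The numbers $\sqrt j-\sqrt{j-1}$ decrease, so $|\sum_{i\in S}\omega_i|\le\sqrt{|S|}$ for every $S\subseteq I$.

The jumps of a realization of $y$ cut the intervals $I$ into at most $3k$ pieces, and $y-y^0$ is constant on each piece. Cauchy–Schwarz over the pieces gives $\langle\omega,y-y^0\rangle\le\sqrt{3k}\,\|y-y^0\|$. Hence
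$$\sum_{I,s}\Lambda_{I,s}\le\langle\omega,x-y^0\rangle=\mathbb E\langle\omega,y-y^0\rangle\le\sqrt{6kV}.\tag{3}$$

*Step 3: rounding.* Let $\tau=2\sqrt{6kV}/K$. Cut segment $(I,s)$ into $1+\lfloor\Lambda_{I,s}/\tau\rfloor$ equal parts. Round each of its at most $2^s$ numbers without bias to the endpoints of the part containing it. Then restore the sign and add $y^0$.

The result has mean $x$. By (3), it has at most $2J+\sqrt{6kV}/\tau\le K$ levels. Each segment contributes variance at most $\tau^2/4$, so the total is at most $J\tau^2/4\le18k^2LV/K^2$. □

#### 2.4.2. Error bound for Averaging-then-Discretizing

**Theorem 2.** *Let $f\in\mathcal F_\kappa$ and $K\ge7k\min\{\kappa,\sqrt{\kappa L}\}$. Algorithm 1 uses $T+1$ gradients and $T+1$ exact projections, and its output satisfies*
$$f(z)\le f_k^*+\Big(1-\frac1{2\kappa}\Big)^T\big(f(0)-f_k^*\big).$$

*Proof.* Put $\eta=1/(2\kappa)$ and $d=y_t-x_t$. The point $y_t$ minimizes over $Q_k$ the lower quadratic model of $f$ at $x_t$ given by (1). Therefore
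$$f(x_t)+\langle\nabla f(x_t),d\rangle+\tfrac12\|d\|^2\le f_k^*.$$
Combining this with the upper bound in (1) gives
$$f(x_{t+1})\le(1-\eta)f(x_t)+\eta f_k^*-\tfrac\eta4\|d\|^2.\tag{4}$$
An unbiased rounding of $x_{t+1}$ is obtained by returning $y_t$ with probability $\eta$, and an optimal rounding of $x_t$ otherwise. Its variance is at most its second moment about $x_t$, so
$$V_k(x_{t+1})\le(1-\eta)V_k(x_t)+\eta\|d\|^2.\tag{5}$$
Let $\Phi_t=f(x_t)+V_k(x_t)/4$. Then $\Phi_0=f(0)$, and (4) and (5) give $\Phi_{t+1}-f_k^*\le(1-\eta)(\Phi_t-f_k^*)$.

The output $z$ minimizes over $Q_K$ the upper quadratic model at $x_T$. Its model value is thus at most the expected model value of any unbiased rounding of $x_T$ into $Q_K$. Lemma 4 and the choice of $K$ give $V_K\le V_k/(2\kappa)$. Hence
$$f(z)\le f(x_T)+\tfrac\kappa2V_K(x_T)\le\Phi_T.\qquad\square$$

On the functions of Theorem 1, Algorithm 1 with this budget reaches $f(z)\le3/2$ in $O(\kappa\log n)$ queries. Changing $K$ by a constant factor can therefore change the query complexity exponentially. For example, take $k=n^{1/2}$ and $\kappa=n^{1/4}$. The complexity falls from $\exp(\Omega(n^{1/4}))$ to $O(n^{1/4}\log n)$ as $K$ crosses the order $k\sqrt{\kappa\log n}$.

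## 3. Comparison with Projected Gradient Descent

We now consider the direct use of the exact solver:
$$z_{t+1}=P_K\big(z_t-\nabla f(z_t)/\kappa\big).\tag{6}$$
For sparsity, Liu and Barber [7] show that such iterations are governed by the *relative concavity* of the thresholding operator. In our setting this is the supremum of
$$\frac{\langle x-P_K(x),\,y-P_K(x)\rangle}{\|y-P_K(x)\|^2}$$
over $x\in\mathbb R^n$ and $y\in Q_k$ with $y\neq P_K(x)$. We adopt their framework, including the idea of turning large relative concavity into a quadratic with a bad fixed point. The task is to estimate this quantity for the DP projection.

### 3.1. A fixed point that no step size improves

In the example below, moving some *active* cells would reduce the loss. The remaining levels are spent on ladders. Merging two rungs costs too much for the projection to release a level, although collapsing every ladder costs less than the active cells would gain.

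**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $n\ge k\kappa^2$ and*
$$k\le K\le ck\min\{\kappa^3,\kappa L^{2/3}\}.$$
*Then there are a quadratic $f\in\mathcal F_\kappa$ whose unconstrained minimizer lies in $Q_k$, and a point $z\in Q_K$ with $f(z)>f_k^*$, such that:*

*(i) iteration (6) started from $0$ has $z_t=z$ for all $t\ge1$;*

*(ii) for every $\eta>0$, every projection $w=P_K(z-\eta\nabla f(z))$ satisfies $w=z$ or $f(w)>f(z)$.*

*Proof.* Set
$$B=\lfloor k/2\rfloor,\quad\delta=\tfrac1{48},\quad m=\lfloor\kappa/576\rfloor,\quad\ell=\min\{m^3,\lceil L/4\rceil\},\quad M=\lfloor m\ell^{-1/3}\rfloor.$$
For small $c$, the hypothesis forces $m\ge2$. We define vectors $z,y,r$ cell by cell. Each block $b=0,\dots,B-1$ offers the following cells, with $5mb$ added to the stated values of $z$ and $y$.

- For each $j=1,\dots,m$, an *active* cell has four coordinates, with $z=(j,j,j,j)$, $y=(2m,0,2m,0)$ and $r=(\delta,-\delta,0,0)$.
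- For each rung of the $(\ell,M)$-ladder, a *decoy* cell has the size of that rung. On it, $z$ equals minus the value of the rung, and $y=r=0$.

There are $B\ell M\ge km\ell^{2/3}/6$ decoys, which is at least $K$ for small $c$. Select $K-1$ cells, beginning with an active cell with $j=1$ and taking all active cells before any decoy. By (2) and $\kappa\le\sqrt{n/k}$, they occupy at most $B(4m+2m\sqrt{n/k})<n$ coordinates. The remaining coordinates form one more cell, with $z=y=2m$ and $r=0$.

Now $y\in Q_k$, and $z$ has exactly $K$ levels. Two levels of $z$ are at least $1$ apart unless both are decoys of the same block, so $z$ is separated. Let $A\ge1$ be the number of selected active cells, and put $d=y-z$. An active cell contributes at most $8m^2$ to $\|d\|^2$. The decoys contribute at most $4B\ell M^3\le4Bm^3$, and they occur only if $A=Bm$. Thus
$$\|d\|^2\le12Am^2,\qquad\langle r,d\rangle=2\delta Am,\qquad\|r\|^2=2\delta^2A.\tag{7}$$

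*Step 1: $z$ is the unique projection of $x=z+6r$.* Entries move by at most $1/8$, so the cells of $z$ are determined by $K-1$ cuts in the sorted list of distinct values of $x$. By (P3), the cells of a projection $w$ are determined by at most $K-1$ cuts in the same list. If $w$ uses all the cuts of $z$, then $w=z$ by (P1).

Otherwise $w$ omits $h\ge1$ of these cuts, and places at most $h$ cuts inside cells of $z$. Call a cell of $z$ *touched* if it borders an omitted cut or contains a new one. There are at most $3h$ touched cells. Every untouched cell is a cell of $w$ and has the same error under $w$ and $z$. Under $z$, the touched cells have total error at most $3h\cdot2/64=6h/64$.

Consider the two values of $x$ next to an omitted cut, with gap $g$ and smaller multiplicity $p$. If either lies in an active cell, then $g\ge3/4$. Otherwise $pg^2\ge1$ by separation. The two values share a level of $w$, so together they cost at least $pg^2/2\ge9/32$. Each value borders at most two cuts. The touched cells therefore cost at least $9h/64$ under $w$, a contradiction.

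Expanding $\|w-x\|^2>\|z-x\|^2$ now gives
$$12\langle r,w-z\rangle<\|w-z\|^2\qquad\text{for all }w\in Q_K\setminus\{z\}.\tag{8}$$
In particular, $z$ is the unique projection of $z+sr$ for every $0\le s\le6$.

*Step 2: the objective.* Let $q=d-r$. By (7), $\langle q,r\rangle\ge\delta Am>0$, and
$$\|q\|^2<\|q\|^2+\langle q,r\rangle=\langle q,d\rangle\le12Am^2.\tag{9}$$
Define
$$H=\kappa\Big(I-\frac{qq^\top}{\langle q,d\rangle}\Big),\qquad f(w)=\tfrac12(w-y)^\top H(w-y).$$
The eigenvalue of $H$ along $q$ is $\kappa\langle q,r\rangle/\langle q,d\rangle$. It is at most $\kappa$ and at least $\kappa\delta/(12m)\ge1$. All other eigenvalues equal $\kappa$. So $f\in\mathcal F_\kappa$, and its unique minimizer is $y\ne z$. Moreover $Hd=\kappa r$, which gives $\nabla f(z)=-\kappa r$.

The entries of $q$ have positive sum: active cell $j$ contributes $4(m-j)$, and the other cells contribute nonnegative amounts. We can therefore add one constant to all entries of $z$ and $y$ so that $\langle q,z\rangle=0$. This leaves $d$, $r$, $H$ and (8) unchanged. Now $\nabla f(0)=-Hz-Hd=-\kappa(z+r)$. From both $0$ and $z$, iteration (6) moves to $P_K(z+r)=z$. This proves (i).

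*Step 3: arbitrary step sizes.* Let $w=P_K(z+\eta\kappa r)$, and suppose $e=w-z\ne0$. Let $a$ equal $(0,0,m,-m)$ on each active cell and zero elsewhere. The last two coordinates of an active cell are equal in $z+\eta\kappa r$, so (P3) gives $\langle e,a\rangle=0$. Also $\langle q,a\rangle=\|a\|^2=2Am^2$. By (9),
$$\langle e,q\rangle^2=\langle e,q-a\rangle^2\le\|e\|^2\big(\|q\|^2-2Am^2\big)\le\tfrac56\|e\|^2\langle q,d\rangle.$$
Hence $e^\top He\ge\kappa\|e\|^2/6$. By (8),
$$f(w)-f(z)=-\kappa\langle r,e\rangle+\tfrac12e^\top He>0.\qquad\square$$

Part (ii) shows that a line search cannot leave $z$ while decreasing the loss. This happens even though the constraint excludes neither the minimizer nor the starting point, and every projection is globally optimal.

### 3.2. A matching guarantee

**Lemma 5.** *There is an absolute constant $C$ such that the following holds whenever $K\ge Ck\min\{\kappa^3,\kappa L^{2/3}\}$. For all $x\in\mathbb R^n$, $z=P_K(x)$ and $y\in Q_k$,*
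$$\langle x-z,y-z\rangle\le\frac{\|y-z\|^2}{4\kappa}.$$

*Proof.* Let $r=x-z$, which we may assume is nonzero, and write $r(S)=\sum_{i\in S}r_i$. Let $z$ have levels $c_1<c_2<\cdots$, with cells $S_j$ of size $p_j$. By (P1), $r(S_j)=0$.

Rescale all vectors so that the maximum of $r(S)^2/|S|$, over nonempty subsets $S$ of single cells, equals $1$. Thus
$$r(S)^2\le|S|\qquad\text{whenever }S\subseteq S_j.\tag{10}$$
Let $S^*$ attain the maximum. Giving $S^*$ its own level lowers the error by $1$, so $z$ has exactly $K$ levels.

*Step 1: $y$ is far from $z$.* Let another level lie at distance $g$ from $c_j$. Give $S^*$ its own level, and move $S_j\setminus S^*$ to that other level. The resulting vector is in $Q_K$. By (10), the error changes by at most $-1+p_jg^2+2g\sqrt{p_j}$. Optimality of $z$ forces
$$g\sqrt{p_j}\ge\sqrt2-1>2/5.\tag{11}$$
So $\frac52z$ is separated. Taking $C\ge2$, Lemma 1 gives
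$$\|y-z\|^2\ge\max\Big\{\frac K{50},\ \frac{K^3}{20000k^2L^2}\Big\}.\tag{12}$$

*Step 2: an additive bound.* We claim that for every $t\ge2$ and $y\in Q_k$,
$$2t\langle r,y-z\rangle-\|y-z\|^2\le664\,kt^3.\tag{13}$$
With $u=z+tr$, the left side equals $t^2\|r\|^2-\|u-y\|^2$. We may therefore assume that $y$ rounds each $u_i$ to the nearest of at most $k$ fixed values, with ties rounded down. For each gap between consecutive values, denote its length by $\Delta$ and its midpoint by $b$. Since $r$ sums to zero on each cell,
$$\langle r,y-z\rangle=\sum_{\text{gaps}}\ \sum_j\Delta\,\phi_j(b),\qquad\phi_j(b)=r(\{i\in S_j:u_i>b\}).$$
Call cell $j$ *near* a gap if $|c_j-b|\le\Delta/4$. A cell is near at most one gap, and in that case it contributes at least $p_j\Delta^2/16$ to $\|y-z\|^2$. We now bound the contribution of one gap to (13).

By (10), a near cell contributes at most
$$2t\Delta\sqrt{p_j}-p_j\Delta^2/16\le16t^2.$$
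The left side is positive only if $\Delta\sqrt{p_j}<32t$. By (11), the levels of such cells are more than $\Delta/(80t)$ apart. They lie in an interval of length $\Delta/2$, so there are at most $41t$ of them. Near cells thus contribute at most $656t^3$.

Next consider a cell with $d_j=c_j-b>\Delta/4$. Here $\phi_j(b)=-r(S)$ for $S=\{i\in S_j:u_i\le b\}$, and $r_i\le-d_j/t$ on $S$. By (10), $\phi_j(b)^2\le|S|\le t\phi_j(b)/d_j$, so $\phi_j(b)\le t/d_j$.

If $S$ is nonempty and $j>1$, then (P2) gives $c_j-c_{j-1}\ge2d_j/t$. Among these cells with nonempty $S$, successive distances $d<d'$ therefore satisfy $d\le(1-2/t)d'$. The sum of their reciprocals is at most $(4/\Delta)(t/2)$. Their total contribution is at most
$$2t\Delta\cdot t\cdot\frac{2t}\Delta=4t^3.$$
The cells with $b-c_j>\Delta/4$ are treated symmetrically. Summing $656t^3+8t^3$ over fewer than $k$ gaps proves (13).

*Step 3: conclusion.* Take $t=4\kappa$. For a large enough $C$, the right side of (12) is at least $664k(4\kappa)^3$. Then (13) gives $8\kappa\langle r,y-z\rangle\le2\|y-z\|^2$. □

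Convergence follows by the argument of [7, Theorem 1], which we include in Appendix B.

**Theorem 4.** *Let $K\ge Ck\min\{\kappa^3,\kappa L^{2/3}\}$, with $C$ as in Lemma 5. Let $f\in\mathcal F_\kappa$, and let $y$ minimize $f$ over $Q_k$. For every $z_0\in Q_K$ and $T\ge1$, iteration (6) satisfies*
$$f(z_T)\le f_k^*+\frac\kappa2\Big(1-\frac1{2\kappa}\Big)^T\|z_0-y\|^2.$$

For a guarantee that holds in all dimensions, PGD therefore needs $\Theta(\kappa^3k)$ levels. Algorithm 1 needs $O(\kappa k)$ with the same DP routine.

## 4. Extension to a Known Palette

Many quantization tasks fix their target values in advance. Let $\mathcal A\subset\mathbb R$ be a known set of $k$ values, and let $f^*_{\mathcal A}=\min_{\mathcal A^n}f$. The output may still use any $K$ levels.

**Theorem 5.** *(i) Let $f\in\mathcal F_\kappa$ and $K\ge4k\sqrt\kappa$. Run Algorithm 1 from any $x_0\in\mathcal A^n$, with $P_k$ replaced by the projection onto $\mathcal A^n$. Then*
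$$f(z)\le f^*_{\mathcal A}+\Big(1-\frac1{2\kappa}\Big)^T\big(f(x_0)-f^*_{\mathcal A}\big).$$

*(ii) Let $n\ge k\kappa$ and $k\le K\le k\sqrt\kappa/50$. There are a palette $\mathcal A$ of size $k$ and a distribution on finitely many $f\in\mathcal F_\kappa$, each with $\min f=0$, $f(0)\le n^2$ and $f^*_{\mathcal A}\le1$, such that any first-order method making at most $T$ queries and returning $z\in Q_K$ satisfies*
$$\mathbb P\big(f(z)<2\big)\le(T+1)e^{-n/(2\kappa)}.$$

*Proof.* (i) Let $V_{\mathcal A}(x)$ be the least variance of an unbiased rounding of $x$ into $\mathcal A^n$. The iterates stay in the convex hull of $\mathcal A^n$. The proof of Theorem 2 applies with $V_{\mathcal A}$ in place of $V_k$, once we show that $V_K\le V_{\mathcal A}/(2\kappa)$ on this hull.

Suppose $x_i$ lies between consecutive values $a<b$ of $\mathcal A$. Any unbiased rounding has $\mathbb E(y_i-a)(y_i-b)\ge0$, so the variance of $y_i$ is at least $(x_i-a)(b-x_i)$.

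Rescale $[a,b]$ to $[0,1]$, and refine it by the Chebyshev points $\sin^2(j\pi/(2m))$, $0\le j\le m$, where $m=\lceil\pi\sqrt{\kappa/2}\rceil\le4\sqrt\kappa$. Doing this for every gap uses at most $m(k-1)+1\le K$ points. Write $x_i=\sin^2\theta$, with neighboring grid points $\sin^2(\theta-p)$ and $\sin^2(\theta+q)$, where $p,q\ge0$ and $p+q=\pi/(2m)$. Unbiased rounding to these two points has variance
$$\big[\sin p\,\sin(2\theta+q)\big]\big[\sin q\,\sin(2\theta-p)\big].$$
The two brackets sum to $\sin2\theta\,\sin(p+q)$. Their product is therefore at most
$$\tfrac14\sin^22\theta\,\sin^2\frac\pi{2m}\le\frac{x_i(1-x_i)}{2\kappa}.$$
Undoing the rescaling and summing over $i$ proves the claim.

(ii) Let $\mathcal A_0=\{0,\dots,k-1\}$. Let $x$ take each of the $2K$ values $(k-1)j/(2K)$, $1\le j\le2K$, at least $\lfloor n/(2K)\rfloor\ge n/(4K)$ times, and take no other values. The spacing is at least $k/(4K)$. Lemma 1(i), applied to a multiple of $x$, gives
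$$D_K(x)\ge\frac{2K}8\cdot\frac n{4K}\cdot\frac{k^2}{16K^2}=\frac{nk^2}{256K^2}\ge\frac{8n}\kappa.$$
Round each coordinate independently and without bias to its neighbors in $\mathcal A_0$. Apply Lemma 2 with $B=V=n$, and rescale as in Theorem 1. This gives the result for $\mathcal A=\mathcal A_0/\sqrt n$, with $f(0)\le\kappa k^2/2\le n^2$. □

Compare Theorem 5(i) with Theorem 1. For $n\ge k\kappa$ and $o(e^{k/(6\kappa)})$ queries, having to learn the palette multiplies the required number of levels by order $\sqrt{\min\{\kappa,L\}}$.

### 4.1. Limitations

Theorem 1 gives a superpolynomial query bound only when $k/\kappa$ grows faster than $\log n$. For smaller $k$, Theorem 5(ii) still applies, since $f_k^*\le f^*_{\mathcal A}$. It leaves a gap of order $\sqrt{\min\{\kappa,L\}}$ to Theorem 2, which we have not closed.

The functions in Theorems 1 and 5(ii) are not quadratic, and these theorems concern black-box access. They do not establish computational hardness for an explicitly given least-squares problem. Our guarantees assume exact arithmetic and the global condition (1). They do not cover the nonconvex embedding model or the nonsmooth total variation model of [1]. We have not optimized any constants.

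## 5. Conclusion

For smooth, strongly convex losses, this paper identifies how many levels are needed to compete with the best k-discrete solution. Under the conditions in Table 1, the optimal overhead is of order $\min\{\kappa,\sqrt{\kappa L}\}$, and it falls to $\sqrt\kappa$ when the palette is known. The exact 1-D solver is enough to attain the optimum if its outputs are averaged. Used directly as the projection in gradient descent, it needs the larger overhead $\min\{\kappa^3,\kappa L^{2/3}\}$.

## A. Proof of the Bounds for Separated Vectors

We prove Lemma 1.

(i) By (P3), a projection onto $Q_K$ separates at most $K-1$ of the $N-1$ pairs of consecutive levels of $x$. At least $N-K\ge N/2$ pairs therefore receive a common value. A pair with gap $g$ and smaller multiplicity $p$ then costs at least $pg^2/2\ge1/2$. Each level belongs to at most two pairs, so $D_K(x)\ge N/8$.

(ii) If $N<20kL$, the claim follows from (i). Otherwise put $\theta=N/(20kL)\ge1$. At least $N/2$ levels have multiplicity $p\le2n/N\le n/k$. Group these levels into classes according to $4^s\le p<4^{s+1}$. There are at most $L$ classes.

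Fix any $k$ approximating values. Call one of the grouped levels *cheap* if its multiplicity times its squared distance to the nearest approximating value is less than $\theta^2$. A cheap level of class $s$ lies within $\theta2^{-s}$ of one of the $k$ values. Levels of that class are more than $2^{-s-1}$ apart, so the class has at most $k(4\theta+1)\le5k\theta$ cheap levels.

In total, at most $5k\theta L=N/4$ of the grouped levels are cheap. At least $N/4$ are not, and hence $D_k(x)\ge N\theta^2/4=N^3/(1600k^2L^2)$. □

## B. Proof of Convergence for Projected Gradient Descent

We prove Theorem 4. Write $z=z_t$, $z'=z_{t+1}$ and $x=z-\nabla f(z)/\kappa$. By (1),
$$f(z')-f(y)\le\langle\nabla f(z),z'-y\rangle+\tfrac\kappa2\|z'-z\|^2-\tfrac12\|z-y\|^2.$$
We also have the identity
$$\langle\nabla f(z),z'-y\rangle=\tfrac\kappa2\big(\|z-y\|^2-\|z-z'\|^2-\|z'-y\|^2\big)+\kappa\langle x-z',y-z'\rangle.$$
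Lemma 5 bounds the last term by $\frac14\|z'-y\|^2$. Hence
$$f(z_{t+1})-f(y)\le\frac{\kappa-1}2\|z_t-y\|^2-\frac{\kappa-1/2}2\|z_{t+1}-y\|^2.\tag{14}$$

The values $f(z_t)$ are nonincreasing, because $z_{t+1}$ minimizes the upper quadratic model at $z_t$ over $Q_K$, and $z_t\in Q_K$. If $f(z_T)\le f(y)$, there is nothing to prove. Otherwise the left side of (14) is positive for every $t<T$, and so
$$\|z_{t+1}-y\|^2\le\frac{\kappa-1}{\kappa-1/2}\|z_t-y\|^2\le\Big(1-\frac1{2\kappa}\Big)\|z_t-y\|^2.$$
Apply (14) at $t=T-1$, and use $\kappa-1\le\kappa(1-\frac1{2\kappa})$. □
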